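# Sharp Dimension Thresholds for Uniqueness in Linear Penalized GEE with an Estimated Working Correlation

Claude

*Autonomous unpublished manuscript*

SUMMARY: The oracle theory of SCAD-penalized generalized estimating equations (GEE) allows the number of covariates $p$ to be comparable to the number of clusters $n$. It assumes that the estimated working correlation converges, and it produces one good solution. We ask how large $p/n$ can be before re-estimating the correlation from the residuals creates other solutions. We treat the linear marginal model with fixed cluster size $m$, sub-Gaussian errors, a well-conditioned fixed design and uncorrected moment estimators, under the usual conditions on the tuning parameter and the smallest signal. If $p/n$ stays below an explicit constant, then with probability tending to one every solution selects the true model, and the solution is unique when that model has $o(n)$ covariates. The constant is $8/9$ for the unstructured working correlation and $1-(2m-1)^{-2}$ for a correctly specified exchangeable one. For a misspecified exchangeable structure it can be arbitrarily close to $4m/(m+1)^2$. Each constant is sharp: at every ratio between it and one, some bounded orthogonal design has an inconsistent solution.

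Key words: diverging number of parameters; longitudinal data; multiple roots; SCAD; variable selection; working correlation.

## 1. Introduction

Longitudinal studies often record about as many covariates as they have subjects. For such data, Wang, Zhou and Qu (2012), henceforth WZQ, combined the GEE of Liang and Zeger (1986) with the SCAD penalty of Fan and Li (2001). They proved that some solution has the oracle property when $p=O(n)$, whether or not the working correlation structure is correct. They also named multiple roots as a possible obstacle in practice.

Their theorem assumes that the estimated working correlation converges to a positive definite matrix. In the usual GEE iteration, however, this matrix is computed from the residuals of the fit that it weights. When $p$ is comparable to $n$, this feedback can sustain an error. Overfitting one linear combination of the repeated measurements makes that combination look precise. Its weight then grows, the penalty loses its effect, and the overfitting persists. How many covariates does this take?

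Existing high-dimensional results do not address this feedback. Wang (2011) obtained a consistent working correlation when $p^2/n\to0$. Xia and Shojaie (2022) assume a convergence rate for it, and Ma, Wang and Jiang (2025) assume bounded eigenvalues. The uniqueness theorems of Loh and Wainwright (2017) and Gauss and Nagler (2024) apply within a prescribed set on which a curvature condition holds.

Without the penalty, our equations are the Gaussian likelihood equations solved by iterated generalized least squares (Oberhofer and Kmenta, 1974; Breusch, 1987). The closest earlier work is that of Drton and Richardson (2004). They showed that such equations can have five roots in a bivariate regression, and that the probability of multimodality vanishes as $n$ grows with the dimension fixed; see also Womer (2016). Demidenko and Massam (1999) and Grządziel and Michalski (2014) studied when the likelihood has a maximum. We know of no earlier sharp threshold in $p/n$ for uniqueness.

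We determine, for the linear model, the exact ratio $p/n$ up to which the feedback is harmless for all well-conditioned designs. The answer is strictly less than one. For the exchangeable structure it depends on the true covariance. Misspecification therefore leaves the existence of a good solution intact but can destroy its uniqueness.

Section 2 defines the equations, and Section 3 states the results. Section 4 evaluates the thresholds, and Section 5 discusses their scope. All proofs are in the Appendix.

## 2. Penalized GEE with an estimated working correlation

### 2.1 *Notation and preliminaries*

We observe
$$Y_i=X_i\beta_0+\varepsilon_i\in\mathbb R^m,\qquad i=1,\dots,n,$$
where $m\ge2$ is fixed, $X_i$ is a nonrandom $m\times p$ matrix, and $\mathrm{Cov}(\varepsilon_i)=V_0$. Stacking the clusters gives $Y=X\beta_0+\varepsilon$, with $N=nm$ rows. An $m\times m$ matrix acts on a stacked vector cluster by cluster. The first $s\ge1$ coefficients of $\beta_0$ are nonzero and the others vanish. The corresponding columns of $X$ form $X_{(1)}$. Dependence on $n$ is usually suppressed, and "with high probability" means with probability tending to one.

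Let $P_b=\mathbf 1\mathbf 1^T/m$ and $P_w=I-P_b$ be the between-cluster and within-cluster projections. For the residual $e=Y-X\beta$, put
$$
\widehat V(\beta)=\begin{cases}
n^{-1}\sum_i e_ie_i^T&\text{(unstructured)},\\[4pt]
\dfrac{\|P_be\|^2}{n}P_b+\dfrac{\|P_we\|^2}{n(m-1)}P_w&\text{(exchangeable)},
\end{cases}
\qquad
\widehat R(\beta)=\frac{m\widehat V(\beta)}{\mathrm{tr}\,\widehat V(\beta)}. \tag{1}
$$
These are the residual moment estimators with a common dispersion parameter and no degrees-of-freedom correction. In the exchangeable case, the off-diagonal entry of $\widehat R$ is $\sum_i\sum_{j\ne k}e_{ij}e_{ik}/\{(m-1)\|e\|^2\}$. In the unstructured case, $\widehat R$ has trace $m$ but need not have a unit diagonal. We write $\overline R$ for the probability limit of $\widehat R(\beta_0)$.

### 2.2 *Solutions and algorithm*

Let $S(\beta,R)=n^{-1}X^TR^{-1}(Y-X\beta)$. The SCAD derivative is $q_\lambda(t)=\min\{\lambda,(a\lambda-t)_+/(a-1)\}$, with $a>2$. For a given $R$, the penalized GEE is
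$$
S_j(\beta,R)=q_\lambda(|\beta_j|)\,\mathrm{sign}(\beta_j)\ \text{ if }\beta_j\ne0,\qquad
|S_j(\beta,R)|\le\lambda\ \text{ if }\beta_j=0. \tag{2}
$$
This is the exact form of the zero-crossing definition. We call $\beta$ a *solution* if $\widehat R(\beta)$ is positive definite and (2) holds with $R=\widehat R(\beta)$. No restriction is placed on its norm or its support.

The *alternating algorithm* takes $\beta^{(k+1)}$ to be any vector satisfying (2) with $R=\widehat R(\beta^{(k)})$. Such a vector exists when $R$ is positive definite and $X$ has full column rank, because (2) is then the stationarity condition of a coercive function.

The oracle GEE estimator for a given $R$ is
$$
\beta^\circ(R)=\big((X_{(1)}^TR^{-1}X_{(1)})^{-1}X_{(1)}^TR^{-1}Y,\ 0\big).
$$

## 3. Asymptotic theory

We use three regularity conditions.

(C1) $\varepsilon_i=V_0^{1/2}\xi_i$, where $V_0$ is fixed and positive definite. The $\xi_i$ are independent copies of a fixed sub-Gaussian vector with mean zero and identity covariance.

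(C2) The eigenvalues of $n^{-1}X^TX$ lie in a fixed interval $[b_1,b_2]\subset(0,\infty)$.

(C3) $\lambda\to0$, $n\lambda^2/\log n\to\infty$ and $d_n/\lambda\to\infty$, where $d_n=\min_{j\le s}|\beta_{0j}|$.

*Remark 1.* Condition (C2) is condition (A3) of WZQ, and it forces $p\le N$. Condition (C3) follows from their (A7). The tail condition in (C1) is stronger than theirs. We do not assume a compact parameter space, convergence of $\widehat R$, or $s=o(n^{1/3})$.

We first identify the good solution and show that any other solution is far from it.

**Proposition 1.** *Assume (C1)–(C3) and $s=o(n)$. For either structure, with high probability there is a solution $\widehat\beta$, called the oracle solution, whose support is $\{1,\dots,s\}$. It satisfies*
$$
\|\widehat R(\widehat\beta)-\overline R\|=O_p(\sqrt{s/n}),\qquad
\sqrt n\,\alpha_n^T\{\widehat\beta-\beta^\circ(\overline R)\}=o_p(1)
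$$
*for all nonrandom unit vectors $\alpha_n$. For some constant $c_*>0$, with high probability every other solution $\beta$ selects at least $c_*n$ irrelevant covariates and has $\|\beta-\beta_0\|\ge c_*$.*

To state when other solutions occur, define the effective rank of the within-cluster covariance,
$$
\nu=\frac{\mathrm{tr}(P_wV_0P_w)}{\lambda_{\max}(P_wV_0P_w)}\in[1,m-1],
$$
and put
$$
\kappa_*=\begin{cases}
8/9&\text{(unstructured)},\\[4pt]
\min\left\{1-\dfrac1{(2m-1)^2},\ \dfrac{4m\nu}{(m+1)^2}\right\}&\text{(exchangeable)}.
\end{cases} \tag{3}
$$

**Theorem 1.** *Assume (C1)–(C3) and $\limsup p/n<\kappa_*$. The following statements hold with high probability.*

1. *A solution exists. Every solution has support $\{1,\dots,s\}$ and equals the oracle GEE estimator for its own working correlation.*
2. *If $s=o(n)$, there is exactly one solution.*
3. *If $s=o(n)$ and the structure is exchangeable, the alternating algorithm converges to that solution from every initial value.*

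The constant cannot be increased, whatever $m$, $V_0$ and the error distribution may be.

**Theorem 2.** *Assume (C1), and let $\lambda$ satisfy (C3). Fix $\kappa\in(\kappa_*,1)$, let $p=\lfloor\kappa n\rfloor$, and choose $\eta_n>0$ with $\eta_n\lambda\sqrt n\to0$. For either structure there is a design with uniformly bounded entries and orthogonal columns that satisfies (C2) and has the following properties.*

1. *For any $\beta_0$, with high probability there is a solution with $\|\beta-\beta_0\|\asymp\eta_n^{-1}\to\infty$.*
2. *Let $\beta_0=(K/\eta_n,0,\dots,0)^T$ for a suitable constant $K$. With high probability, the alternating algorithm started at zero has $\|\beta^{(k)}-\beta_0\|\asymp\eta_n^{-1}$ for all $k$.*

*Remark 2.* The following heuristic explains $8/9$. Suppose that a direction in $\mathbb R^m$ with unit error variance receives $t$ times the weight of another, and that the covariates have only a small component along it. The fit removes a fraction $h$ of its noise in $p=\kappa n$ dimensions, leaving variance $1-\kappa h(2-h)$. In doing so, it adds variance $t\kappa h(1-h)$ to the other direction. The updated weight ratio exceeds $t$ when $\kappa(3h-2h^2)>1$, and the maximum of $3h-2h^2$ is $9/8$. Theorem 1 shows that no design produces a spurious solution sooner.

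For the exchangeable structure, $p=n$ is a second boundary. Let $\overline X$ be the $n\times p$ matrix of cluster means of the covariates.

**Theorem 3.** *Assume (C1)–(C3), with the exchangeable structure.*

1. *If $s=o(n)$, $\limsup p/n<m$ and $\mathrm{rank}\,\overline X=n$, then with high probability there is a solution other than the oracle solution.*
2. *If $\limsup p/n<1$, and the eigenvalues of $n^{-1}X^TP_bX$ and $n^{-1}X^TP_wX$ are bounded away from zero, then the conclusions of Theorem 1 hold.*

*Remark 3.* Suppose that the entries of $X$ are independent standard normal variables, independent of the errors, with $s=o(n)$ and $p/n\to\kappa\in(0,m)$. Theorem 3 and the extreme eigenvalue limits of Bai and Yin (1993) give uniqueness for $\kappa<1$ and non-uniqueness for $\kappa>1$. The first simulation of WZQ has $p=n$, the smallest dimension at which the rank condition can hold.

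## 4. Numerical values of the threshold

*Example 1.* If $V_0$ is exchangeable, then $\nu=m-1$. The exchangeable threshold is $1-(2m-1)^{-2}$, which increases to one with the cluster size.

*Example 2.* Let each cluster consist of two periods with $m/2$ observations each. Suppose that the errors have unit variance, correlation $\rho>0$ within a period, and no correlation between periods. Then
$$
\nu=1+\frac{(m-2)(1-\rho)}{1+(m/2-1)\rho}<\frac{2-\rho}{\rho}.
$$
The exchangeable threshold is now of order $1/m$. More observations per cluster *reduce* the number of covariates for which uniqueness is guaranteed. Table 1 shows that the one-parameter structure can fail well before the unstructured one.

Table 1: Values of $\kappa_*$, computed from (3).

| Working structure | True covariance | $m=4$ | $m=10$ | $m=20$ | $m=50$ |
|---|---|---|---|---|---|
| unstructured | any | 0.889 | 0.889 | 0.889 | 0.889 |
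| exchangeable | exchangeable | 0.980 | 0.997 | 0.999 | >0.999 |
| exchangeable | two periods, $\rho=0.5$ | 0.980 | 0.771 | 0.478 | 0.219 |
| exchangeable | two periods, $\rho=0.8$ | 0.782 | 0.457 | 0.261 | 0.113 |

## 5. Discussions

The spurious solutions arise from re-estimating the working correlation. By Lemma 3 below, (2) has only the oracle root as long as $R$ stays well conditioned. When $s=o(n)$, this gives two safeguards for every $p$ allowed by (C2). One is to take the first step with $R=I$, after which the alternating algorithm converges to the oracle solution with high probability. The other is to replace $\widehat R$ by $(1-\omega)\widehat R+\omega I$ for a fixed $\omega\in(0,1)$, which restores uniqueness. Theorem 2 shows that starting from $\beta=0$ is not a safeguard when a signal is very strong.

The thresholds in (3) are worst-case values over designs, and they concern the identity link and the estimators (1). We have not treated other links, the AR(1) structure, or degrees-of-freedom corrections. Our algorithmic statements assume that (2) is solved at each step, so they do not cover the single Newton steps used by WZQ.

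## Appendix: Proofs

Constants $C$ may change from line to line. We write $\mathrm{cond}$ for the condition number, and
$$\delta=\beta-\beta_0,\qquad g=X\delta,\qquad e=\varepsilon-g.$$
We work on the event $\|n^{-1}\sum_i\xi_i\xi_i^T-I\|\le n^{-1/4}$, which has high probability.

### A.1 *A bound that is uniform over all weights*

**Lemma 1.** *Assume (C1) and (C2), fix $\kappa>0$, and consider the property*
$$
(Dg)^T\xi\le\sqrt{\kappa n}\,\|Dg\|\quad\text{for every }m\times m\text{ matrix }D. \tag{4}
$$
*(a) If $\limsup p/n<\kappa$, then with high probability (4) holds for all $\delta$.*

*(b) For any $p$, there is $\alpha>0$ such that with high probability (4) holds for all $\delta$ with at most $\alpha n$ nonzero entries.*

*Proof.* Let $Q$ be a nonrandom symmetric $N\times N$ matrix with operator norm at most one and $m\times m$ blocks $Q_{il}$. Then $\xi^TQ\xi-\mathrm{tr}\,Q$ is the sum of the martingale differences
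$$
\xi_i^TQ_{ii}\xi_i-\mathrm{tr}\,Q_{ii}+2\xi_i^T\sum_{l<i}Q_{il}\xi_l .
$$
The rows of $Q$ have norm at most one, so each difference has bounded moments of every order. Burkholder's inequality gives
$$
E|\xi^TQ\xi-\mathrm{tr}\,Q|^r\le C_rn^{r/2}\qquad(r\ge2). \tag{5}
$$

By continuity it suffices to prove (4) for invertible $D$. Let $\Pi_D$ be the orthogonal projection onto the column space of $DX$. We must show that $\sup_D\|\Pi_D\xi\|^2\le\kappa n$.

Each entry of $\Pi_D$ has the form $F(D)/F_0(D)$, where $F_0=\det(X^TD^TDX)>0$. Both $F$ and $F_0$ are polynomials of degree at most $2p$ in $m^2$ variables. Consider all the polynomials $F-lN^{-2}F_0$ with integers $|l|\le N^2$. There are at most $3N^4$ of them.

A family of $M\ge k$ polynomials of degree at most $d$ in $k$ variables has at most $(8\mathrm e\,dM/k)^k$ sign patterns in $\{-1,0,1\}^M$ (Warren, 1968; Alon, 1995). Our family therefore has at most $n^C$ patterns. If $D$ and $D'$ have the same pattern, the entries of $\Pi_D-\Pi_{D'}$ are at most $N^{-2}$ in absolute value. Hence
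$$|\xi^T(\Pi_D-\Pi_{D'})\xi|\le\|\xi\|^2/N=O(1).$$
Choose one $D$ for each pattern, and apply (5) with large $r$ and a union bound. This gives $\sup_D\|\Pi_D\xi\|^2\le p+n^{3/4}$ with high probability, proving (a).

For (b), let $k=\lfloor\alpha n\rfloor$, and apply the same discretization to each of the at most $(\mathrm eN/k)^k$ sets of $\min(k,p)$ columns. A nonrandom projection $\Pi$ of rank at most $k$ satisfies $P\{\|\Pi\xi\|^2>C(k+u)\}\le \mathrm e^{-u}$. This follows from the sub-Gaussian tail bound and a $1/2$-net of the unit sphere in its range. Take $u=2k\log(\mathrm eN/k)$, and choose $\alpha$ so small that $C(k+u)\le\kappa n/2$. A union bound completes the proof. ∎

### A.2 *The feedback inequality*

Suppose that $\beta$ satisfies (2). For $j>s$ we have $\delta_jS_j\ge0$. For $j\le s$, either $S_j=0$, or $|\beta_j|<a\lambda$ and hence $|\delta_j|\ge d_n/2$ for large $n$. In all cases $\delta_jS_j\ge-(2\lambda/d_n)\delta_j^2$. Summing over $j$ and using (C2) gives
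$$
g^TR^{-1}e\ge-\zeta_n\|g\|^2,\qquad \zeta_n=\frac{2\lambda}{b_1d_n}\to0. \tag{6}
$$

**Lemma 2.** *Fix $\kappa<\kappa_*$. There are constants $\theta<1$ and $C$ such that, for large $n$, the following hold for every $\beta$ satisfying (4).*

*(a) $\widehat V(\beta)\succeq C^{-1}I$.*

*(b) In the exchangeable case, if (6) holds for a positive definite exchangeable correlation matrix $R$, then $\mathrm{cond}\,\widehat R(\beta)\le\theta\,\mathrm{cond}\,R+C$.*

*(c) In either case, if (6) holds with $R=\widehat R(\beta)$, then $\mathrm{cond}\,\widehat R(\beta)\le C$.*

*Proof.* We first put the two structures in a common form.

In the exchangeable case, let $W=R^{-1}$. Let $P\in\{P_b,P_w\}$ correspond to the smaller eigenvalue of $\widehat V$, and set $c=\mathrm{rank}(I-P)/\mathrm{rank}\,P$.

In the unstructured case, multiply $g$, $e$ and $\varepsilon$ by $V_0^{-1/2}$, and put $W=V_0^{1/2}R^{-1}V_0^{1/2}$. This preserves (4), and it changes $\zeta_n$, eigenvalues and condition numbers only by bounded factors. We may thus take $V_0=I$. Let $P$ project onto an eigenvector for the smallest eigenvalue of the transformed $\widehat V$, and set $c=1$.

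In both cases define
$$
\sigma^2=\lambda_{\max}(PV_0P),\qquad \nu_P=\frac{\mathrm{tr}(PV_0)}{\sigma^2}\ge1,\qquad \varphi(c)=\frac{4c(1+c)}{(1+2c)^2}.
$$
Then $\|P\varepsilon\|^2=\sigma^2\nu_Pn+o(n)$, uniformly in $P$, and
$$
t':=\mathrm{cond}\,\widehat V\le\frac{\|e\|^2}{c\|Pe\|^2}. \tag{7}
$$
Formula (3) says that $\kappa_*$ is the smallest possible value of $\nu_P\varphi(c)$. We can therefore fix $\theta\in(0,1)$ such that $\kappa<\nu_P\varphi(c_0)$ in every case, where $c_0=\theta^2c$.

By (4), $(Pg)^T\varepsilon\le\sigma\sqrt{\kappa n}\,\|Pg\|$. Hence
$$
\|Pe\|^2\ge\|P\varepsilon\|^2-\sigma^2\kappa n\ge n/C. \tag{8}
$$
This proves (a). Note that (8) needs only $\kappa<1$, and that it holds for both $P_b$ and $P_w$.

Now put $t=\mathrm{cond}\,W$ and $W_1=\{W-\lambda_{\min}(W)I\}/\lambda_{\max}(W)$, so that $0\preceq W_1\preceq I$. Since $\mathrm{tr}\,R=m$, the eigenvalue $\lambda_{\min}(W)$ is bounded away from zero. Dividing (6) by it gives
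$$
t\,g^TW_1e\ \ge\ \|e\|^2-\varepsilon^Te-o(1)\|g\|^2\ \ge\ \theta\|e\|^2-Cn. \tag{9}
$$

In the exchangeable case, $W_1$ equals $wP$ or $w(I-P)$ for some $w\in[0,1]$. Suppose first that $W_1=w(I-P)$. If $\|(I-P)e\|>\|\varepsilon\|$, the left side of (9) is nonpositive, so $\|e\|^2\le Cn$. Thus $\|(I-P)e\|^2\le Cn$ in any event. By (8), $t'=\|(I-P)e\|^2/(c\|Pe\|^2)\le C$, as required.

Two cases remain: the exchangeable case with $W_1=wP$, and the unstructured case with $R=\widehat R(\beta)$. In the latter, $W$ is proportional to $\widehat V^{-1}$, so $W_1$ commutes with $P$. Put
$$
A=W_1+2c_0P,\qquad B=W_1+c_0P,\qquad k_0=\frac{(1+2c_0)^2}{1+c_0}.
$$
The function $(w+2c_0)^2/(w+c_0)$ increases on $[0,1]$, and $w^2\le k_0w$ there. Therefore $AV_0A\preceq\sigma^2k_0B$ in both cases. By (4),
$$
\begin{aligned}
g^TW_1e-c_0\|Pe\|^2&=g^TA\varepsilon-g^TBg-c_0\|P\varepsilon\|^2\\
&\le\sigma\sqrt{k_0\kappa n}\,\sqrt{g^TBg}-g^TBg-c_0\|P\varepsilon\|^2\\
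&\le\sigma^2n\{k_0\kappa/4-c_0\nu_P+o(1)\}.
\end{aligned}
$$
The last line is negative for large $n$, because $\kappa<\nu_P\varphi(c_0)$. Inserting this in (9) gives
$$\theta\|e\|^2\le t\,\theta^2c\,\|Pe\|^2+Cn.$$
By (7) and (8), $t'\le\theta t+C$, which proves (b). In (c) we have $t'=t$, so $t\le C/(1-\theta)$. ∎

### A.3 *Well-conditioned working matrices*

Let $\mathcal K_L$ be the set of symmetric matrices with $L^{-1}I\preceq R\preceq LI$. We always take $L$ so large that $\overline R$ is an interior point. The uniqueness argument in (a) below is of a kind familiar for SCAD least squares; compare Kim and Kwon (2012).

**Lemma 3.** *Assume (C1)–(C3), and fix $L$.*

*(a) With high probability, for all $R\in\mathcal K_L$, the only vector satisfying (2) is $\beta^\circ(R)$, and its support is $\{1,\dots,s\}$.*

*(b) If $s=o(n)$, then with high probability $\Psi(R)=\widehat R(\beta^\circ(R))$ is a contraction of $\mathcal K_L$ into itself. Moreover, $\sup_R\|\Psi(R)-\overline R\|=O_p(\sqrt{s/n})$.*

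*Proof.* Both $\delta^\circ(R)=\beta^\circ(R)-\beta_0$ and $S^\circ(R)=S(\beta^\circ(R),R)$ have the form $G(R)\xi$, with $G$ nonrandom and smooth. By (C2), each partial derivative of $G$, of any fixed order, has operator norm $O(n^{-1/2})$ on $\mathcal K_L$.

For a unit vector $\alpha$, let $f(R)$ be $\alpha^TG(R)\xi$ or one of its first partial derivatives. Sobolev's inequality on the convex body $\mathcal K_L$ bounds $\sup|f|$ by the $L^2(\mathcal K_L)$ norms of finitely many derivatives of $f$. Minkowski's inequality and (C1) then give
$$
\big(E\sup_R|f(R)|^r\big)^{1/r}\le C\sqrt{r/n}\qquad(r\ge2). \tag{10}
$$
Apply (10) to every coordinate, first with $r=\log n$ and then with $r=2$. We obtain
$$
\sup_R(\|\delta^\circ\|_\infty+\|S^\circ\|_\infty)=O_p(\sqrt{\log n/n})=o_p(\lambda),\qquad
\sup_R(\|\delta^\circ\|+\|\partial\delta^\circ\|)=O_p(\sqrt{s/n}). \tag{11}
$$
The first bound shows that $\beta^\circ(R)$ has the stated support and satisfies (2).

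Let $\beta$ also satisfy (2), and put $\Delta=\beta-\beta^\circ(R)$. Then
$$
(b_1/L)\|\Delta\|^2\le\sum_j\Delta_j\{S_j^\circ-S_j(\beta,R)\}.
$$
We bound the terms of the sum in three cases.

- If $j>s$ and $|\Delta_j|\le\lambda$, the term is $\Delta_jS_j^\circ-\lambda|\Delta_j|\le0$.
- If $j>s$ and $|\Delta_j|>\lambda$, it is at most $(\|S^\circ\|_\infty/\lambda)\Delta_j^2$.
- If $j\le s$, it vanishes unless $|\Delta_j|\ge d_n/2$, so it is at most $(2\lambda/d_n)\Delta_j^2$.

The sum is therefore at most $o_p(1)\|\Delta\|^2$, uniformly in $R$ and $\beta$. Hence $\Delta=0$, proving (a).

For (b), note that $\widehat V$ is a quadratic function of $n^{-1/2}(\varepsilon-X\delta^\circ)$ and that $\widehat R(\beta_0)-\overline R=O_p(n^{-1/2})$. The second bound in (11) shows that $\mathrm{tr}\,\widehat V$ stays away from zero, and that $\Psi-\overline R$ and $\partial\Psi$ are uniformly $O_p(\sqrt{s/n})$. Since $\mathcal K_L$ is convex, (b) follows. ∎

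### A.4 *Proofs of Proposition 1 and Theorem 1*

*Proof of Proposition 1.* Let $\widetilde R$ be the fixed point of $\Psi$, and put $\widehat\beta=\beta^\circ(\widetilde R)$. By Lemma 3, this is the only solution with $\widehat R\in\mathcal K_L$, and $\|\widetilde R-\overline R\|=O_p(\sqrt{s/n})$. By (10), the gradient of $\alpha_n^T\beta^\circ(R)$ is uniformly $O_p(n^{-1/2})$. The mean value theorem gives the second assertion.

If a solution has $\|\delta\|\le c_*$ with $c_*$ small, then $\widehat R(\beta)$ is close to $\overline R$. If it selects fewer than $c_*n$ irrelevant covariates, then Lemma 1(b), (6) and Lemma 2(c) bound $\mathrm{cond}\,\widehat R(\beta)$. For large $L$, either case gives $\widehat R(\beta)\in\mathcal K_L$, and so $\beta=\widehat\beta$. ∎

*Proof of Theorem 1.* Choose $\kappa$ strictly between $\limsup p/n$ and $\kappa_*$. By Lemma 1(a), (6) and Lemma 2(c), every solution has $\widehat R\in\mathcal K_L$ for a fixed $L$. Lemma 3 then gives the description of the solutions in part 1, as well as part 2.

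For existence with arbitrary $s$, minimize $\log\det\widehat V(\beta)$ over vectors supported on $\{1,\dots,s\}$. This function is coercive by (C2) and Lemma 2(a). A minimizer satisfies $X_{(1)}^TR^{-1}e=0$ with $R=\widehat R(\beta)$. Thus $\beta=\beta^\circ(R)$, and (6) holds. Lemma 2(c) places $R$ in $\mathcal K_L$, and Lemma 3(a) shows that $\beta$ is a solution.

For part 3, Lemma 2(a) shows that every step is well defined. Lemma 2(b) gives
$$\mathrm{cond}\,\widehat R(\beta^{(k+1)})\le\theta\,\mathrm{cond}\,\widehat R(\beta^{(k)})+C.$$
The working matrices therefore enter a fixed $\mathcal K_L$ after finitely many steps. From then on they follow the contraction $\Psi$. ∎

### A.5 *Proof of Theorem 2*

*The design.* Write $\eta=\eta_n$, and note that $\eta\to0$. Let $z_{ij}=\sqrt2\cos\{\pi j(2i-1)/(2n)\}$, so that $\sum_iz_{ij}z_{il}=nI(j=l)$. Column $j$ of $X_i$ is $C_0z_{ij}\ell_j$, where
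$$
\ell_1=v,\qquad \ell_j=v+(-1)^j\eta u\quad(j\ge2).
$$
The vectors $u,v\in\mathbb R^m$ are chosen below, and $C_0$ is a constant with $C_0^2\|\ell_j\|^2\ge m$. Each covariate is thus a baseline variable multiplied by a time profile.

If $R$ is positive definite with trace $m$, then $n^{-1}X^TR^{-1}X$ is diagonal, with entries at least $1>1/(a-1)$. Hence (2) splits into strictly monotone scalar equations. It has a unique root $\beta(R)$, which is continuous in $R$. Each coordinate of this root is within $\lambda$ of the unpenalized root.

Put $\omega_j=n^{-1/2}\sum_iz_{ij}\varepsilon_i$ and $r_j=n^{-1/2}\sum_iz_{ij}e_i$, with residuals taken at $\beta(R)$. For any $\beta_0$,
$$
r_j=\omega_j-\ell_j\frac{\ell_j^TR^{-1}\omega_j}{\ell_j^TR^{-1}\ell_j}+O(\lambda\sqrt n)\,\ell_j,\qquad
\sum_ie_ie_i^T=\sum_i\varepsilon_i\varepsilon_i^T+\sum_j(r_jr_j^T-\omega_j\omega_j^T). \tag{12}
$$
By (5), the sums of $n^{-1}\omega_j\omega_j^T$ over even $j$ and over odd $j$ both converge in probability to $\kappa V_0/2$. The single term $j=1$ is negligible in the limits below.

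*Exchangeable structure.* Choose $P\in\{P_b,P_w\}$ with $\nu_P\varphi(c)=\kappa_*$, in the notation of Lemma 2. Let $u$ be a leading unit eigenvector of $PV_0P$, and let $v$ be a unit vector with $Pv=0$.

Parametrize $R$ by $y$, defined as $\eta^2$ times the ratio of its eigenvalue on $I-P$ to its eigenvalue on $P$. Put $h=y/(1+y)$. For $j\ge2$, (12) gives
$$
Pr_j=P\omega_j-h\,uu^T\omega_j+o(1+\|\omega_j\|),\qquad
\eta(I-P)r_j=-(-1)^jh\,vu^T\omega_j+o(1+\|\omega_j\|),
$$
uniformly in $j$ and $y$. Therefore
$$
n^{-1}\|Pe\|^2\to\sigma^2\{\nu_P-\kappa h(2-h)\},\qquad
n^{-1}\eta^2\|(I-P)e\|^2\to\sigma^2\kappa h^2. \tag{13}
$$
The parameter of $\widehat R(\beta(R))$ thus converges, uniformly in probability, to
$$
T(y)=\frac{\kappa h^2}{c\{\nu_P-\kappa h(2-h)\}}.
$$
This function is increasing and bounded. The inequality $T(y)>y$ is equivalent to
$$\kappa\{(1+2c)h-(1+c)h^2\}>c\nu_P.$$
At $y_1=1+2c$ it reads $\kappa>\nu_P\varphi(c)$, which holds.

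Take $y_2>\sup T$. Then $T$ maps $[y_1,y_2]$ into its interior. With high probability, the continuous sample update maps this interval into itself and has a fixed point there. By (13) and (C2), $\|\beta(R)-\beta_0\|\asymp\eta^{-1}$ throughout the interval. This proves part 1.

In part 2, the parameter of $\widehat R(0)$ converges to $C_0^2K^2/(c\sigma^2\nu_P)$. Choose $K$ so that this limit lies in $(y_1,y_2)$.

*Unstructured case.* Let $f_1,\dots,f_m$ be the standard basis. Put
$$u=V_0^{1/2}f_1,\qquad v=V_0^{1/2}f_2,\qquad M=\mathrm{diag}(1,\eta,1,\dots,1)V_0^{-1/2}.$$
For positive definite $V$, let $R$ be the multiple of $M^{-1}VM^{-T}$ with trace $m$, and define $T_n(V)=M\widehat V(\beta(R))M^T$. Fixed points of $T_n$ give solutions.

We have $M\ell_j=\eta(f_2\pm f_1)$ for $j\ge2$, and $MV_0M^T\to\Omega=\mathrm{diag}(1,0,1,\dots,1)$. By (12), $T_n$ converges in probability, uniformly on compact sets of positive definite matrices, to
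$$
T(V)=(1-\kappa)\Omega+\frac\kappa2\sum_\pm(I-\ell_\pm\gamma_\pm^T)\,\Omega\,(I-\ell_\pm\gamma_\pm^T)^T,
$$
where $\ell_\pm=f_1\pm f_2$ and $\gamma_\pm=V^{-1}\ell_\pm/(\ell_\pm^TV^{-1}\ell_\pm)$. Write $h_\pm=\gamma_{\pm,1}$ and $\Gamma_\pm=h_\pm^2+\sum_{k\ge3}\gamma_{\pm,k}^2$. For $k,l\ge3$, the entries of $T$ are
$$
T_{11}=1+\frac\kappa2\sum_\pm(\Gamma_\pm-2h_\pm),\qquad T_{22}=\frac\kappa2\sum_\pm\Gamma_\pm,\qquad T_{12}=\frac\kappa2\sum_\pm\pm(\Gamma_\pm-h_\pm),
$$
$$
T_{1k}=-\frac\kappa2\sum_\pm\gamma_{\pm,k},\qquad T_{2k}=-\frac\kappa2\sum_\pm\pm\gamma_{\pm,k},\qquad T_{kl}=I(k=l).
$$

Since $8/9<\kappa<1$, the equation $\kappa(3h-2h^2)=1$ has a root $h\in(3/4,1)$. Substitution shows that
$$V_*=\mathrm{diag}\{\kappa h(1-h),\ \kappa h^2,\ 1,\dots,1\}$$
is a fixed point of $T$, with $h_\pm=h$. At $V_*$,
$$
dh_\pm=\frac{(1-h)\,dV_{22}-h\,dV_{11}\pm(2h-1)\,dV_{12}}{\kappa h},\qquad
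d\gamma_{\pm,k}=-h\,dV_{1k}\mp(1-h)\,dV_{2k}.
$$
The Jacobian of $T$ is therefore block diagonal. Its nonzero eigenvalues are

- $4(1-h)$, on the pair $(V_{11},V_{22})$;
- $(2h-1)^2/h$, on $V_{12}$;
- $\kappa h$ on $V_{1k}$ and $\kappa(1-h)$ on $V_{2k}$, for $k\ge3$.

All of them lie in $(0,1)$. In a suitable norm, $T$ thus maps a small closed ball $\mathcal B$ about $V_*$ into its interior. With high probability $T_n(\mathcal B)\subset\mathcal B$, and Brouwer's theorem gives a fixed point. Whenever $M\widehat V(\beta)M^T\in\mathcal B$, we have $\|e\|^2\asymp n\eta^{-2}$, and hence $\|\beta-\beta_0\|\asymp\eta^{-1}$. This proves part 1.

In part 2, $M\widehat V(0)M^T\to\mathrm{diag}(1,C_0^2K^2,1,\dots,1)$. If $C_0^2K^2=h/(1-h)$, then $T$ maps this limit to $V_*$. With high probability, the algorithm enters $\mathcal B$ in one step and stays there. ∎

### A.6 *Proof of Theorem 3*

*Part 1.* Let $R_x$ be the exchangeable correlation matrix with eigenvalues $r_b=mx/(x+m-1)$ on $P_b$ and $r_w=m/(x+m-1)$ on $P_w$. The matrix $\widehat R(\beta)$ has parameter
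$$\widehat x(\beta)=(m-1)\|P_be\|^2/\|P_we\|^2.$$
Apply Lemma 1(a) with $\kappa<m$ and $D=V_0^{-1/2}$. Since $\|\xi\|^2/n\to m$, it shows that $Y$ lies outside the column space of $X$ with high probability. Thus $\inf_\beta\|e\|>0$, and $\widehat x$ is continuous with values in $[0,\infty]$.

Let $\overline x$ be the parameter of $\overline R$, and put $x_0=\overline x/2$. By Lemma 3, with high probability the only root of (2) at $R_{x_0}$ has $\widehat x>x_0$. Fix such data. The remaining constants may depend on them.

We next examine small $x$. Since $\overline X$ has rank $n$, some $\beta^\flat$ satisfies $P_b(Y-X\beta^\flat)=0$. The vector $S(\beta^\flat,R_x)$ is bounded for $x\le x_0$. The matrix $H_x=n^{-1}X^TR_x^{-1}X$ satisfies $H_x\succeq(b_1/m)I$. Any root $\beta$ of (2) at $R_x$ has
$$
H_x(\beta-\beta^\flat)=S(\beta^\flat,R_x)-S(\beta,R_x),\qquad \|S(\beta,R_x)\|_\infty\le\lambda.
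$$
These roots are therefore bounded as $x\to0$, and
$$
X^TP_be=r_b\{nS(\beta,R_x)-X^TP_we/r_w\}=O(x).
$$
The rank condition gives $P_be=O(x)$, and hence $\widehat x(\beta)=O(x^2)$. Choose $x_1\in(0,x_0)$ so that every root at $R_{x_1}$ has $\widehat x<x_1$.

We now write (2) as a fixed-point equation, as in Yang et al. (2021). Take $\tau\in(0,1)$ with $\tau H_x\preceq I$ on $[x_1,x_0]$. Let $J$ be the coordinatewise inverse of $t\mapsto t+\tau q_\lambda(|t|)\,\mathrm{sign}(t)$, with the jump at zero filled in. Since $\tau<a-1$, the map $J$ is single-valued and continuous, and $\|J(z)-z\|_\infty\le\tau\lambda$. Equation (2) at $R_x$ is equivalent to $\beta=J\{\beta+\tau S(\beta,R_x)\}$. Consider the continuous map
$$
(\beta,x)\longmapsto\Big(J\{\beta+\tau S(\beta,R_x)\},\ \mathrm{median}\{x_1,\ 2x-\widehat x(\beta),\ x_0\}\Big).
$$
Its first component has norm at most $(1-\tau b_1/m)\|\beta\|+C$. It therefore sends the product of a large ball and $[x_1,x_0]$ into itself, and Brouwer's theorem gives a fixed point.

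At a fixed point, $x=x_0$ would require $\widehat x\le x_0$, and $x=x_1$ would require $\widehat x\ge x_1$. Both have been excluded. Hence $\widehat x(\beta)=x\in(x_1,x_0)$, and $\beta$ is a solution. It differs from the oracle solution, whose parameter tends to $\overline x=2x_0$.

*Part 2.* For $P\in\{P_b,P_w\}$, Lemma 1(a) and (8) give $\|Pe\|^2\ge n/C$ for all $\beta$. The eigenvalue assumption also gives $\|Pe\|\ge\sqrt n\,\|\delta\|/C-\|\varepsilon\|$. Together with (C2), these bounds show that $\|Pe\|^2\asymp n(1+\|\delta\|^2)$ for both projections. Thus $\widehat V(\beta)\succeq C^{-1}I$ and $\mathrm{cond}\,\widehat R(\beta)\le C$ for all $\beta$. These two facts replace Lemma 2 in the proof of Theorem 1. ∎

## References

Alon, N. (1995). Tools from higher algebra. In *Handbook of Combinatorics*, 1749–1783. Elsevier.

Bai, Z. D. and Yin, Y. Q. (1993). Limit of the smallest eigenvalue of a large dimensional sample covariance matrix. *Annals of Probability*, **21**, 1275–1294.

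Breusch, T. S. (1987). Maximum likelihood estimation of random effects models. *Journal of Econometrics*, **36**, 383–389.

Demidenko, E. and Massam, H. (1999). On the existence of the maximum likelihood estimate in variance components models. *Sankhyā A*, **61**, 431–443.

Drton, M. and Richardson, T. S. (2004). Multimodality of the likelihood in the bivariate seemingly unrelated regressions model. *Biometrika*, **91**, 383–392.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association*, **96**, 1348–1360.

Gauss, J. and Nagler, T. (2024, revised 2026). Asymptotics for estimating a diverging number of parameters – with and without sparsity. arXiv:2411.17395.

Grządziel, M. and Michalski, A. (2014). A note on the existence of the maximum likelihood estimate in variance components models. arXiv:1410.4787.

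Kim, Y. and Kwon, S. (2012). Global optimality of nonconvex penalized estimators. *Biometrika*, **99**, 315–325.

Liang, K. Y. and Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. *Biometrika*, **73**, 13–22.

Loh, P.-L. and Wainwright, M. J. (2017). Support recovery without incoherence: a case for nonconvex regularization. *Annals of Statistics*, **45**, 2455–2482.

Ma, Y., Wang, H. and Jiang, X. (2025). Penalized weighted GEEs for high-dimensional longitudinal data with informative cluster size. arXiv:2501.00839.

Oberhofer, W. and Kmenta, J. (1974). A general procedure for obtaining maximum likelihood estimates in generalized regression models. *Econometrica*, **42**, 579–590.

Wang, L. (2011). GEE analysis of clustered binary data with diverging number of covariates. *Annals of Statistics*, **39**, 389–417.

Wang, L., Zhou, J. and Qu, A. (2012). Penalized generalized estimating equations for high-dimensional longitudinal data analysis. *Biometrics*, **68**, 353–360.

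Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, **133**, 167–178.

Womer, N. K. (2016). Multiple local optima for seemingly unrelated regression models. *International Journal of Computational Economics and Econometrics*, **6**, 44–55.

Xia, L. and Shojaie, A. (2022). Statistical inference for high-dimensional generalized estimating equations. arXiv:2207.11686.

Yang, Y., Gu, Y., Zhao, Y. and Fan, J. (2021). Flexible regularized estimating equations: some new perspectives. arXiv:2110.11074.
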